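# THE REACH OF SIMPLICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Samuelson showed that an agent who combines goodness of fit with an a-priori ranking of theories can learn any countable class of deterministic laws, even through noise. This paper finds the necessary and sufficient condition that replaces countability, allowing the agent's circumstances to respond to past outcomes. Some simplicity-based rule learns a class from noisy data if and only if the class is a countable union of sets that shatter no infinite tree. Finitely many mistakes then suffice. Without a preference for stability, learning is possible if and only if the class is a countable union of sets of finite Littlestone dimension. The best such rules make a bounded, nearly logarithmic, or linear number of mistakes, depending on the class.

## 1 Introduction

Evidence rarely singles out one theory, so a reasoner needs some other ground for choosing. Gilboa and Samuelson [5, 6] show that a fixed ranking of theories by simplicity provides one. In a deterministic world, the simplest unrefuted theory eventually predicts perfectly. In a noisy world, they obtain the optimal long-run payoff by adding a tolerance for error and a preference for stability, which favors theories that have fitted well all along. These are Propositions 1, 9 and 10 of [5], whose numbering we follow. All three assume countably many theories.

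How much can be learned in this way when the theories are uncountable, as they are once a law contains a real parameter? Is stability a repair for one particular rule, or does it enlarge what can be learned? We give exact answers to both questions.

### 1.1 Where Simplicity Runs Out

**Example 1:** A patient reacts to a meal exactly when it contains a certain substance. There is a continuum of possible substances, each meal contains finitely many, and each report of a reaction or its absence is wrong with probability $\varepsilon>0$. Two physicians, Clara and Stan, rank the possible explanations in advance.

Clara never adopts an explanation if a simpler one currently fits the reports better. Whatever her ranking, some substance has infinitely many simpler rivals. Suppose it is the culprit. The kitchen takes $2^N$ of these rivals, serves half of them, retains the half that would explain the resulting report, and repeats. After $N$ meals one rival explains all $N$ reports, while the culprit misses about $\varepsilon N$. For large $N$ this outweighs all earlier evidence, and Clara abandons the truth. The kitchen can do this again and again.

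Stan begins with the theory that the patient reacts to nothing. If that theory falls far behind, so does every substance not yet served. Stan holds this against those substances permanently, however well they fit later. He is left with finitely many suspects, and he learns. ■

**Example 2:** Now let a meal contain countably many substances. The kitchen can begin with infinitely many simpler rivals and go on halving forever. At every date, some rival is simpler than the truth and has never fitted worse, so Stan's memory no longer protects him. The problem can nevertheless be solved, by a physician who draws up her list of suspects from the meals she sees. ■

Earlier work approaches our questions from two sides. The literature on minimum description length studies rules based on a fixed ranking, for countable classes (Barron and Cover [1], Poland and Hutter [15]). Online learning theory treats arbitrary classes, but lets the learner use any rule. Littlestone [8] characterizes the classes that admit a uniform bound on mistakes, and Ben-David, Pál and Shalev-Shwartz [2] extend the analysis to noise. Bousquet et al. [3] identify the role of infinite trees.

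The closest results are those of Lu [9, 10]. The first paper shows that a mistake bound depending only on the true law is attainable exactly for countable unions of classes of finite Littlestone dimension. It handles noisy data by randomizing among learners. The second characterizes noiseless learning with finitely many mistakes, using an order on finite sets of observations, and notes that this order does not determine a notion of simplicity. Neither determines what a fixed order on *theories* can learn from noisy data.

### 1.2 Results

We consider all rules that never choose a theory when a simpler one has always fitted at least as well and now fits better. We call these *simplicity rules*. Those that, like Clara's, defer to any simpler theory that now fits better are *current-fit rules*. The table gives the best attainable number of mistakes in $n$ periods, where a mistake is a prediction that differs from that of the true law.

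| The class of laws is | Current-fit rules | All simplicity rules |
|---|---|---|
| countable | bounded | bounded |
| uncountable, but a countable union of sets of finite Littlestone dimension | about $\log n$ | bounded |
| neither of these, but a countable union of sets shattering no infinite tree | linear | bounded |
| none of these | linear | linear |

Here "bounded" means almost surely finite. "About $\log n$" means that every rate growing faster than $\log n$ is attainable, while $o(\log n)$ is not. All four rows occur.

Section 3 establishes the last column, which is our main result, and Section 4 the middle one. The first row follows from standard arguments. To our knowledge, the two characterizations and the logarithmic rate for current-fit rules are new. The tools we borrow are credited where they are used.

### 1.3 Implications

Example 4 of [5] shows that one rule can fail for lack of stability. Our results identify the classes for which every rule lacking stability fails. They also show that stability has value for every uncountable class that simplicity can learn, since it makes the difference between finitely and infinitely many mistakes.

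The results mark a limit as well. Some classes can be learned from noisy data, but by no rule that respects a ranking fixed in advance.

## 2 The Model

### 2.1 The Environment

**Observations.** Let $X$ be a nonempty set of *circumstances*. In period $n\ge0$ the agent sees $x_n\in X$ and predicts an outcome $y_n\in\{0,1\}$. A *theory* is a function $t:X\to\{0,1\}$. A nonempty set $D$ of theories contains the possible true laws.

**Fate.** Fate chooses $d\in D$ and a *scenario*. A scenario specifies $x_n$ and an error probability $\varepsilon_n$ as functions of $y_0,\dots,y_{n-1}$, with $\varepsilon_n\le\bar\varepsilon$ for some constant $\bar\varepsilon\in(0,1/2)$. Conditional on the past, $y_n=d(x_n)$ with probability $1-\varepsilon_n$. Otherwise we say that the outcome is *flipped*. An *$\varepsilon$-scenario* has $\varepsilon_n=\varepsilon$ throughout, and is *noiseless* if $\varepsilon=0$. The agent knows neither the scenario nor $\bar\varepsilon$. Only the outcomes are random, so $X$ needs no measurable structure.

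**The Agent.** A *rule* maps each history $((x_0,y_0),\dots,(x_{n-1},y_{n-1}))$ to a theory $t_n$. The agent predicts $t_n(x_n)$. We measure the fit of a theory by its number of *misses*,
$$e_n(t)=\#\{j<n:\ t(x_j)\ne y_j\}.$$
For any assumed error rate $\varepsilon\in(0,1/2)$, the likelihood $\varepsilon^{e_n(t)}(1-\varepsilon)^{n-e_n(t)}$ is decreasing in $e_n(t)$.

**Payoffs.** The period payoff is the conditional probability of predicting $y_n$ correctly. The number of *mistakes* is
$$M_n=\#\{j<n:\ t_j(x_j)\ne d(x_j)\}.$$
Relative to someone who knows $d$, the agent's cumulative loss lies between $(1-2\bar\varepsilon)M_n$ and $M_n$. A rule *learns* $D$ if $M_n/n\to0$ almost surely for every $d\in D$ and every scenario. In an $\varepsilon$-scenario, this means a long-run average payoff of $1-\varepsilon$.

To recover the deterministic and uniform-error models of [5], let $X$ be the set of histories in that paper and let $x_n$ be its period-$n$ history.

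### 2.2 Choosing Theories

An *a-priori order* is a complete and transitive relation $\succcurlyeq$ with finite indifference classes, defined on a set of theories $T\supseteq D$. We read $t'\succ t$ as "$t'$ is simpler than $t$." Unlike [5], we allow infinitely many theories to be simpler than a given one.

A rule with values in $T$ is a *simplicity rule* if, for some a-priori order, it never selects $t$ in period $n$ when some $t'\in T$ satisfies
$$t'\succ t,\qquad e_n(t')<e_n(t),\qquad e_j(t')\le e_j(t)\ \text{ for all } j\le n. \tag{1}$$
It is a *current-fit rule* if, for some a-priori order, it never selects $t$ when some $t'\in T$ satisfies
$$t'\succ t,\qquad e_n(t')<e_n(t). \tag{2}$$
Every current-fit rule is a simplicity rule. The larger family may also hold a poor record against a theory, which is what we mean by a preference for stability.

Choosing the simplest theory within a given tolerance is a current-fit rule. So is maximizing log likelihood less a penalty, provided that at each date the penalty is weakly smaller for simpler theories. This covers minimum description length and maximum posterior probability. (Ties in the penalty can be ordered arbitrarily for the purposes of (2).)

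The stability rule of [5], which we call the *$(\gamma,k)$-rule*, first maximizes the number of dates $j\in\{k,\dots,n\}$ at which $e_j(t)\le(1-\gamma)j$, and then chooses a simplest maximizer. It is a simplicity rule.

## 3 Simplicity with Stability

### 3.1 Replacing Countability

A *tree* of depth $m\le\infty$ attaches a circumstance $z_u$ to each binary string $u$ of length less than $m$. A theory $t$ traces a path through the tree, starting at the empty string and appending $t(z_u)$ at each $u$. A set $F$ of theories *shatters* the tree if every finite string of length at most $m$ lies on the path of some member of $F$.

The *Littlestone dimension* $\dim F$ is the supremum of the finite depths of trees shattered by $F$, with $\dim\varnothing=-1$. We call $F$ *tree-free* if it shatters no infinite tree.

**Assumption 1** *$D$ is a countable union of tree-free sets.*

**Assumption 2** *$D$ is a countable union of sets of finite dimension.*

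Countability implies Assumption 2, which implies Assumption 1. Neither implication can be reversed, and Assumption 1 can fail.

**Example 3:** Let $X=\mathbb R^m$, and let $D$ consist of the laws "$y=1$ iff $P(x)=0$," for real polynomials $P$. This class is uncountable. Along the all-ones path of a shattered tree, each circumstance imposes a linear condition on $P$ that is independent of the earlier ones. The laws of any bounded degree thus have finite dimension, and Assumption 2 holds. ■

In Examples 1 and 2, the laws are $d_r(x)=1$ iff $r\in x$, for $r\in[0,1]$. Any countable cover of this class has an infinite piece.

When $X$ consists of the finite subsets of $[0,1]$, the class is tree-free, because only finitely many laws predict 1 at the root of a tree. Repeated halving shows that every infinite subclass has infinite dimension. Hence Assumption 1 holds and Assumption 2 fails.

When $X$ consists of the countable subsets, every infinite subclass shatters an infinite tree, obtained by repeatedly splitting a countably infinite set into two infinite parts. Hence Assumption 1 fails.

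### 3.2 The Characterization

**Proposition 1** *Some simplicity rule learns $D$ if and only if Assumption 1 holds. More precisely:*

*[1.1] Under Assumption 1, there is a simplicity rule that, for every $d\in D$ and every scenario, almost surely changes its theory finitely often and makes finitely many mistakes.*

*[1.2] If Assumption 1 fails, then for every simplicity rule and every $\varepsilon\in(0,1/2)$ there are $d\in D$ and an $\varepsilon$-scenario in which, almost surely,*
$$\liminf_{n\to\infty}\frac{M_n}{n}\ge\frac{\varepsilon}{1+\varepsilon}.$$

To construct the order, we close each tree-free piece under pointwise limits. We let $C(t)$ be the index of the first closure containing $t$. Theories with lower $C$ are simpler, and within a piece, limit theories precede isolated ones. This is why Stan starts with the theory that nothing causes a reaction.

The rule selects the simplest minimizer of
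$$C(t)+\max_{j\le n}\,\bigl[e_j(t)-b_j\bigr]. \tag{3}$$
Here $b_j$ is a benchmark, computed from the data and common to all theories, that stays within a bounded distance of $e_j(d)$. A theory is thus charged for the worst shortfall it has ever had.

For the converse, we show that if Assumption 1 fails, then under every order the theories simpler than some $d\in D$ shatter an infinite tree. Fate uses this tree to keep a simpler theory ahead of the truth, and converts each flipped outcome on the tree into a mistake.

### 3.3 The Original Rules

The same order allows the rules of [5] to be used without change.

**Proposition 2** *Let Assumption 1 hold, and use the order constructed for Proposition 1.1. Let $d\in D$.*

*[2.1] In every noiseless scenario, choosing the simplest unrefuted theory leads to finitely many mistakes.*

*[2.2] Let $\gamma<1-\varepsilon$. In an $\varepsilon$-scenario, the lower limit of the average payoff of the $(\gamma,k)$-rule is at least $\gamma$, with a probability that tends to one as $k\to\infty$, uniformly over $d$ and the scenario.*

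Letting $k\to\infty$ and then $\gamma\nearrow1-\varepsilon$ gives payoff $1-\varepsilon$. By Proposition 1.2, no order provides this guarantee for $\varepsilon>0$ when Assumption 1 fails.

If $D$ is countable and carries a simplicity order in the sense of [5], take the pieces to be singletons, listed in that order. Then $T=D$, and our order is the given one with its ties broken. Proposition 2 then yields Propositions 1.1 and 9 of [5]. Our Proposition 1.1 strengthens the payoff conclusion of their Proposition 10, from a vanishing frequency of mistakes to a finite number.

## 4 Simplicity without Stability

**Proposition 3** *Some current-fit rule learns $D$ if and only if Assumption 2 holds. More precisely:*

*[3.1] If $D$ is countable, some current-fit rule almost surely makes finitely many mistakes, for every $d\in D$ and every scenario.*

*[3.2] Let Assumption 2 hold, and let $a_n\ge1$ be nondecreasing with $a_n/\log n\to\infty$. Some current-fit rule has $M_n=O(a_n)$ almost surely, for every $d\in D$ and every scenario.*

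*[3.3] If $D$ is uncountable, then for every current-fit rule and every $\varepsilon\in(0,1/2)$ there are $d\in D$ and an $\varepsilon$-scenario in which, almost surely,*
$$\limsup_{n\to\infty}\frac{M_n}{\log n}\ge\frac1{2\log(1/\varepsilon)}.$$

*[3.4] If Assumption 2 fails, then for every current-fit rule and every $\varepsilon\in(0,1/2)$ there are $d\in D$ and an $\varepsilon$-scenario in which $\liminf_n M_n/n\ge\varepsilon^2/9$ almost surely.*

The difficulty in part 3.2 is that rejected theories can return as the tolerance grows, and infinitely many of them may be simpler than the truth. They could take turns misleading the agent.

We prevent this with a different complexity function $C$. Under it, every large family of equally complex theories contains a subfamily whose majority vote is strictly less complex. Let $\alpha_n$ be the largest power of 2 not exceeding $a_n$. The agent chooses the simplest theory satisfying
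$$e_n(t)\le b_n+12^{-C(t)}\alpha_n, \tag{4}$$
or the simplest theory of all if none does. If many theories of one complexity pass this test, then a majority vote among them passes its own, more lenient, test and is preferred to them. Hence few theories are used while $\alpha_n$ stays constant.

## 5 Discussion

### 5.1 Unrestricted Rules

For an agent who need not respect an order, noise has no effect on which classes can be learned.

**Proposition 4** *Fix $\varepsilon\in(0,1/2)$. The following are equivalent, where each guarantee is required for all $d\in D$.*

*(i) Some rule has $M_n/n\to0$ almost surely in every $\varepsilon$-scenario.*

*(ii) Some rule makes finitely many mistakes in every noiseless scenario.*

*(iii) Some rule almost surely makes finitely many mistakes in every scenario.*

Condition (ii) is the one characterized by Lu [10]. It holds in Example 2: predict 0 until the first reaction, and then try the ingredients of that meal one at a time. That class can therefore be learned from noisy data, although by Proposition 1.2 no simplicity rule learns it.

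### 5.2 The Role of Noise

Without noise, a fixed order does suffice in Example 2. Well-order the meals. For each meal $a$ and each $r\in a$, let $t_{a,r}(x)=1$ iff $r\in x$ and $x$ does not precede $a$. Every $d_r$ is of this form. Put the zero theory first, treat later meals $a$ as simpler, and rank theories with the same $a$ by an enumeration of $a$, omitting repetitions.

After the first reaction, the simplest unrefuted theory is some $t_{a,r'}$. Here $a$ is the least meal, in the well-order, to have caused a reaction, and $r'$ is listed no later than the culprit. The meal $a$ can change only finitely often, and while it is fixed each mistake eliminates one of finitely many $r'$. Thus the agent makes finitely many mistakes. Any positive error rate defeats this order, and every other.

### 5.3 Scope

Our rules may use theories outside $D$, and this cannot be avoided. In Example 1, let Fate serve $\{r\}$ whenever the agent adopts $d_r$. Only countably many histories can arise, so a rule confined to $D$ leaves some law forever untried. Under that law it errs in every period.

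Assumption 1 goes beyond countability only when $X$ is uncountable, as it is with real-valued variables. For countable $X$, the closures in Lemma 1 below are scattered compact metrizable spaces, and so are countable. In that case Proposition 1.2 shows that countability is necessary.

Finally, the negative results use three features of the model. Circumstances may be chosen in the light of past outcomes. The agent selects a theory deterministically, before seeing the current circumstance. And theories differ in what they predict, but not in their confidence. We make no claim of necessity without these features.

## 6 Appendix: Proofs

We repeatedly use one property of dimension. If a circumstance splits $F$ into two nonempty parts, each of dimension at least $j$, then $\dim F\ge j+1$, since their trees can be joined under a new root.

In particular, suppose that noiseless data come from a member of $F$, with $\dim F=\ell<\infty$. Predicting the value taken by the part of the unrefuted set with the larger dimension leads to at most $\ell$ mistakes, because each mistake lowers the dimension of that set. This is Littlestone's rule [8].

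Give $\{0,1\}^X$ the product topology, in which it is compact. A set of theories defined by their values at finitely many circumstances is both open and closed. The first lemma ranks theories by Cantor–Bendixson rank, an idea used in noiseless inference by Luo and Schulte [11]. Related rankings appear in [3, 7].

**Lemma 1** *Under Assumption 1 there are $T\supseteq D$, a function $C:T\to\{1,2,\dots\}$, and a linear order on $T$ in which lower $C$ is simpler, such that:*

*(a) if a closed set $V$ meets $T$, then $V\cap T$ has a simplest member $s(V)$;*

*(b) if $V_0\supseteq V_1\supseteq\cdots$ are closed sets meeting $T$ and $C(s(V_n))$ is bounded, then $s(V_n)$ is eventually constant.*

**Proof.** Let $K_1,K_2,\dots$ be the closures of the tree-free pieces. Put $T=\bigcup_iK_i$ and $C(t)=\min\{i:t\in K_i\}$. Passing through a given node of a tree is an open condition, so each $K_i$ is tree-free.

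Every nonempty $P\subseteq K_i$ has an isolated point. Otherwise we could build an infinite tree shattered by $P$, as follows. The members of $P$ passing through a node $u$ form a nonempty relatively open set. This set contains two distinct theories, and we let $z_u$ be a circumstance at which they differ.

Put $K_i^0=K_i$, obtain $K_i^{\beta+1}$ by deleting the isolated points of $K_i^\beta$, and take intersections at limit ordinals. These sets are closed, and they decrease strictly until they are empty. The *rank* of $t$ in $K_i$ is the ordinal $\beta$ with $t\in K_i^\beta\setminus K_i^{\beta+1}$. Order $T$ first by lower $C$, then by higher rank in $K_{C(t)}$, and then by any fixed linear order.

For (a), let $i$ be the least index for which $V$ meets $K_i$. All members of $V\cap K_i$ have $C=i$. By compactness, the first ordinal at which the sets $V\cap K_i^\beta$ become empty is a successor, say $\beta^*+1$. The set $V\cap K_i^{\beta^*}$ is compact and discrete, hence finite. Its simplest member is $s(V)$.

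For (b), the index $i$ associated with $V_n$ is nondecreasing and bounded, so it is eventually constant. Thereafter the ordinal $\beta^*$ is nonincreasing, so it too is eventually constant. The nonempty finite sets $V_n\cap K_i^{\beta^*}$ then decrease, and so stabilize. ■

**Proof of Proposition 2.** For 2.1, let $V_n=\{t:e_n(t)=0\}$. These closed sets decrease and contain $d$, so $C(s(V_n))\le C(d)$. By Lemma 1 the selected theory is eventually constant. That theory belongs to every $V_n$, and so makes no mistakes. This argument applies to every true law in $T$, not just those in $D$.

For 2.2, the count maximized by the $(\gamma,k)$-rule takes finitely many values and depends on finitely many circumstances. The rule is therefore well defined, by Lemma 1(a).

Let $E_k$ be the event that $e_j(d)\le(1-\gamma)j$ for all $j\ge k$. The flips are independent with probability $\varepsilon<1-\gamma$. Hence $\Pr(E_k)$ depends on neither $d$ nor the scenario, and it tends to one by the strong law of large numbers.

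On $E_k$ the rule selects $s(V_n)$, where $V_n$ is now the set of theories passing the test at all dates $k,\dots,n$. These closed sets decrease and contain $d$, so the rule settles on a theory that passes at all dates from $k$ on. The agent's frequency of correct predictions then has lower limit at least $\gamma$. By the strong law for bounded martingale differences, the same holds for the average payoff, almost surely on $E_k$. ■

A *predictor* $p$ gives a prediction for each period $j$ as a function of $x_0,\dots,x_j$. We write $e_n(p)$ for its number of misses. It *matches* a theory $t$ along a sequence of circumstances if it predicts $t(x_j)$ for every $j$. A finite or countable list of predictors *covers* a set $F$ if each member of $F$, along each sequence, is matched by some predictor on the list.

We obtain such lists by the construction of [2]. Given a rule $A$ and a finite set $J$ of periods, define $p_J$ recursively. In period $j$, run $A$ on the past circumstances, using the earlier predictions of $p_J$ as the outcomes. Adopt the prediction of $A$ if $j\notin J$, and reverse it if $j\in J$.

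Suppose that $A$, when given the noiseless data $(x_j,t(x_j))$, errs exactly in the periods of $J$. By induction on $j$, the predictor $p_J$ then matches $t$. Consequently, if $A$ makes finitely many mistakes on all noiseless data from $F$, the countably many $p_J$ cover $F$.

In particular, under Assumption 1 some list covers the set $T$ of Lemma 1. Take $A$ to be the rule of Proposition 2.1, defined arbitrarily when all of $T$ is refuted.

For a theory or a predictor, write $Z_n(\cdot)=e_n(\cdot)-e_n(d)$. The next lemma is a standard argument about penalized likelihood (compare [1, 15]).

**Lemma 2** *Let $p_1,p_2,\dots$ cover $D$, and define*
$$b_n=\min_i\,[e_n(p_i)+i].$$
*For every $d\in D$ and every scenario, almost surely:*

*(a) for each $i$, either $p_i$ disagrees with $d$ in finitely many periods or $Z_n(p_i)\to\infty$;*

*(b) $\sup_n|b_n-e_n(d)|<\infty$;*

*(c) following the first predictor that attains $b_n$ leads to finitely many mistakes.*

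**Proof.** Put $\rho=\bar\varepsilon/(1-\bar\varepsilon)<1$. When $p_i$ agrees with $d$, $Z_n(p_i)$ does not move. When it disagrees, $Z_n(p_i)$ rises by one with probability $1-\varepsilon_n$ and otherwise falls by one. Since
$$(1-\varepsilon_n)\rho+\varepsilon_n/\rho\le(1-\bar\varepsilon)\rho+\bar\varepsilon/\rho=1,$$
the process $\rho^{Z_n(p_i)}$ is a nonnegative supermartingale. It converges almost surely to a finite limit, so $Z_n(p_i)$ is bounded below. If this integer moves infinitely often, the limit must be zero. This proves (a).

The maximal inequality gives $\Pr(\inf_nZ_n(p_i)\le-i/2)\le\rho^{i/2}$. By the Borel–Cantelli lemma, all but finitely many $i$ satisfy $Z_n(p_i)+i>i/2$ for every $n$. Some $p_{i^*}$ matches $d$ along the realized sequence, so $b_n-e_n(d)\le i^*$.

It follows that only finitely many indices ever attain $b_n$. Each has $Z_n$ bounded below, which gives (b). By (a), any of them that disagrees with $d$ infinitely often eventually ceases to attain $b_n$. This gives (c). ■

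**Proof of Proposition 1.1.** Take $T$, $C$ and the order from Lemma 1, and define $b_n$ from a list covering $T$. Put
$$R_n(t)=\max_{j\le n}\,[e_j(t)-b_j],\qquad v_n=\min_{t\in T}\,[C(t)+R_n(t)].$$
Both are integer-valued and nondecreasing in $n$, and $R_n\ge-b_0=-1$.

We first check that (3) has a simplest minimizer. Let $r_n\le v_n-1$ be the largest value of $R_n$ among the minimizers. The set $V_n=\{t\in\{0,1\}^X:R_n(t)\le r_n\}$ is closed and contains every minimizer, including one with $C=v_n-r_n$. Hence $C(s(V_n))\le v_n-r_n$. Thus $s(V_n)$ is itself a minimizer, and is the simplest one. The rule selects $t_n=s(V_n)$.

If (1) holds, then $C(t')\le C(t)$ and $R_n(t')\le R_n(t)$, so $t$ is not the simplest minimizer. The rule is therefore a simplicity rule.

Now work on the probability-one event of Lemma 2. By part (b), $R_n(d)$ is bounded, so $v_n$ is eventually equal to a constant $v$. From then on, every minimizer at date $n+1$ is a minimizer at date $n$, with the same value of $R$. Hence $r_n$ is nonincreasing, and eventually equals a constant $r$. Thereafter the sets $V_n$ decrease and $C(s(V_n))\le v-r$. By Lemma 1(b), the rule settles on one theory $t^*$.

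For all large $n$ we have $Z_n(t^*)\le r+b_n-e_n(d)$, which is bounded. Since the list covers $T$, some $p_i$ matches $t^*$ along the realized sequence. By Lemma 2(a), this predictor disagrees with $d$ in only finitely many periods, and so does $t^*$. ■

For the negative results, write $S(d)=\{t\in T:t\succ d\}$.

**Lemma 3** *Fix an a-priori order. If $S(d)$ is tree-free for every $d\in D$, then Assumption 1 holds. If $\dim S(d)<\infty$ for every $d\in D$, then Assumption 2 holds.*

**Proof.** The set $S^+(d)=\{t\in T:t\succcurlyeq d\}$ adds finitely many theories to $S(d)$, say $q$. Suppose it shatters a tree of depth $m\ge q$, finite or infinite. Since $2^q>q$, some node at depth $q$ is reached by none of the added theories. Then $S(d)$ shatters the subtree at that node, which has depth $m-q$. Each hypothesis therefore passes from $S(d)$ to $S^+(d)$.

Assume the first hypothesis. If countably many of the sets $S^+(d)$, $d\in D$, have a union containing $D$, Assumption 1 holds. Otherwise, for every countable $Q\subseteq D$, some $d'\in D$ lies outside $\bigcup_{d\in Q}S^+(d)$. By completeness $Q\subseteq S(d')$, so $Q$ is tree-free. A tree has countably many nodes, so any tree shattered by $D$ is shattered by a countable subset. Hence $D$ itself is tree-free.

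Under the second hypothesis, $D$ is the union of the sets $D_k=\{d\in D:\dim S^+(d)\le k\}$. A nonempty finite subset of $D_k$ is contained in $S^+(d)$, where $d$ is a least simple member of that subset. Since shattering a finite tree takes only finitely many theories, $\dim D_k\le k$. ■

Fate will use two moves. To *explore* a tree from a node $u$, Fate presents $z_u$, observes $y_n$, and moves to the child $uy_n$. Any theory whose path passes through the current node has no misses in the periods spent exploring that tree. To *attack*, Fate presents a circumstance at which $t_n$ and $d$ differ, or an arbitrary one if $t_n=d$. Rules are deterministic, so both moves are functions of past outcomes.

**Proof of Proposition 1.2.** By Lemma 3, there is $d\in D$ such that $S(d)$ shatters an infinite tree. Fate explores this tree from the root, inserting one attack immediately after each exploration period whose outcome is flipped.

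Suppose the $k$th attack occurs in period $n$. Choose $t'\in S(d)$ whose path passes through the current node. Before $n$, the theory $t'$ can miss only in attack periods, and each of those directly follows an exploration period in which $d$ missed. Hence $e_j(t')\le e_j(d)$ for all $j\le n$. Moreover,
$$e_n(t')\le k-1<k\le e_n(d).$$
By (1), $t_n\ne d$. Every attack therefore produces a mistake.

By the strong law, the ratio of attacks to explorations tends to $\varepsilon$. The share of attack periods thus tends to $\varepsilon/(1+\varepsilon)$. ■

**Proof of Proposition 3.1.** List $D$ without repetition, order it by position, and apply Lemma 2(c) with its members as the predictors. An earlier theory with fewer misses has a smaller penalized score, so this is a current-fit rule. ■

The next lemma combines the extraction of nearly unanimous subsets, due to Malliaris and Shelah [13], with a form of the irreducibility method of Ghazi et al. [4] (see also Lyu [12]). Moran and Yan [14] use a closely related ranking for private learning, and Zhang [17] studies fixed priority orders for finite classes of given dimension. We claim no novelty for the method of the lemma.

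**Lemma 4** *Under Assumption 2 there are sets $U_1,U_2,\dots$ of finite dimension, whose union contains $D$, and positive integers $B_1,B_2,\dots$ with the following property. For every $F\subseteq U_m$ with $|F|=B_m$, there are a nonempty $G\subseteq F$ and a theory $g\in\bigcup_{i<m}U_i$ that agrees, at each circumstance, with more than half of $G$.*

**Proof.** Let $H$ be a nonempty piece of $D$ with $\dim H=\ell<\infty$. For a theory $f$ and a finite $Y\subseteq X$, let $H[f,Y]$ be the set of members of $H$ that agree with $f$ on $Y$. For $j=0,\dots,\ell+1$, define
$$L_j=\bigl\{f\in\{0,1\}^X:\ \dim H[f,Y]\ge j\ \text{ whenever } |Y|\le\ell+1-j\bigr\}.$$
Then $H\subseteq L_0$ and $L_{\ell+1}=\varnothing$. Also $\dim L_j\le\ell-j$. Indeed, if $L_j$ shattered a tree of depth $\ell+1-j$, the members of $H$ reaching each leaf would shatter a further tree of depth $j$, giving $\dim H\ge\ell+1$.

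Put $\eta=1/(2\ell+2)$ and $B=2\eta^{-\ell}$. Let $j\le\ell$, and let $F\subseteq L_j$ have $B$ members. Start with $G=F$. Whenever some circumstance splits $G$ into two parts, each of size at least $\eta|G|$, replace $G$ by a part of dimension less than $\dim G$. This can happen at most $\ell$ times. At the end $|G|\ge\eta^\ell B=2$, and at each circumstance fewer than $\eta|G|$ members dissent from the majority. Let $g$ be the majority vote.

We claim that $g\in L_{j+1}$. Let $|Y|\le\ell-j$. At most $\ell\eta|G|<|G|/2$ members of $G$ disagree with $g$ somewhere on $Y$. Hence two distinct members $f,f'$ agree with $g$ on $Y$. Choose $x$ at which they differ. Then $x$ splits $H[g,Y]$ into $H[f,Y\cup\{x\}]$ and $H[f',Y\cup\{x\}]$. Both have dimension at least $j$, because $f,f'\in L_j$. So $\dim H[g,Y]\ge j+1$, as claimed. For $j=\ell$, this shows that no such $F$ exists.

List the sets $L_\ell,L_{\ell-1},\dots,L_0$ for the first piece, then those for the second piece, and so on. Assign to each set the number $B$ of its piece. This gives the $U_m$ and $B_m$. ■

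**Proof of Proposition 3.2.** Let $T=\bigcup_mU_m$ and $C(t)=\min\{m:t\in U_m\}$. Order $T$ by lower $C$, breaking ties by a fixed well-order, so that every nonempty subset has a simplest member. Define $b_n$ from a list covering $D$, which exists because Assumption 1 holds. Call a theory *acceptable* at date $n$ if it satisfies (4).

If $t$ is acceptable and (2) holds, then $t'$ is acceptable too, so $t$ is not selected. When nothing is acceptable, the selected theory has no simpler rival. We thus have a current-fit rule.

Fix $d$ and a scenario. Put $\kappa=1-2\bar\varepsilon$ and $w_j=1-2\varepsilon_j\ge\kappa$. Define
$$W_n(t)=\sum_{j<n}w_j\,\mathbf 1\{t(x_j)\ne d(x_j)\},$$
and define $W_n(p)$ for predictors in the same way.

*Step 1: acceptability reflects $W_n$.* When a predictor $p$ disagrees with $d$ in period $j$, the increment of $Z(p)$ is $\pm1$ with conditional mean $w_j$. By Hoeffding's lemma and the inequality $\kappa^2/2\le\kappa w_j/2$, both processes
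$$\exp\bigl(\pm\kappa[Z_n(p)-W_n(p)]-\kappa W_n(p)/2\bigr)$$
are supermartingales. Markov's inequality gives
$$\Pr\bigl(|Z_n(p)-W_n(p)|>W_n(p)/2+r\bigr)\le2e^{-\kappa r}.\tag{5}$$

Let $\ell\ge0$ bound $\dim U_m$ for all $m\le C(d)$. For each such $m$, form the predictors $p_J$ from Littlestone's rule for $U_m$. Before date $n$, every $t\in U_m$ coincides with some $p_J$ for which $J\subseteq\{0,\dots,n-1\}$ and $|J|\le\ell$. There are at most $(n+1)^\ell$ such sets $J$.

Apply (5) to each of these predictors with $r=(\ell+2)\log(n+1)/\kappa$. By the union bound and the Borel–Cantelli lemma, almost surely, for all large $n$ and all $t$ with $C(t)\le C(d)$,
$$|Z_n(t)-W_n(t)|\le W_n(t)/2+(\ell+2)\log(n+1)/\kappa.$$

Write $\tau_n(t)=12^{-C(t)}\alpha_n$. By Lemma 2(b), and because $\alpha_n/\log n\to\infty$, there is almost surely a date $N$ such that
$$|e_n(t)-b_n-W_n(t)|\le W_n(t)/2+\tau_n(t)/4$$
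whenever $n\ge N$ and $C(t)\le C(d)$. For all such $n$ and $t$,
$$W_n(t)\le\tau_n(t)/2\ \Longrightarrow\ t\text{ is acceptable}\ \Longrightarrow\ W_n(t)\le3\tau_n(t).\tag{6}$$
In particular, $d$ is acceptable from date $N$ on. So from then on the selected theory is acceptable and has complexity at most $C(d)$.

*Step 2: few theories are used in a phase.* A *phase* is a maximal interval of dates on which $\alpha_n$ is constant. Each phase is finite. Consider one that begins after $N$, with $\alpha_n=\alpha$, and fix $m\le C(d)$.

Suppose that $B_m$ distinct theories of complexity $m$ are selected in this phase, and let $F$ be the set of them. Let $n_0$ be the first date of the phase at which one of them is selected. Since $W_n$ is nondecreasing in $n$, (6) gives
$$W_{n_0}(f)\le3\cdot12^{-m}\alpha\qquad\text{for all } f\in F.$$
Take $G$ and $g$ from Lemma 4, so that $C(g)<m$. Wherever $g$ disagrees with $d$, more than half of $G$ does too. Therefore
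$$W_{n_0}(g)\le\frac2{|G|}\sum_{f\in G}W_{n_0}(f)\le6\cdot12^{-m}\alpha\le\tau_{n_0}(g)/2.$$
By (6), $g$ is acceptable at $n_0$. It is simpler than the theory selected at that date, which is a contradiction.

*Step 3: counting mistakes.* By Step 2, fewer than $B_1+\dots+B_{C(d)}$ theories are used in the phase. Apply (6) to each of them at its last selection date in the phase. It has disagreed with $d$ at most $3\alpha/\kappa$ times before that date, so it causes at most $3\alpha/\kappa+1$ mistakes in the phase.

Each such phase thus contributes $O(\alpha)$ mistakes, with a constant that does not depend on the phase. The values of $\alpha$ reached by date $n$ are distinct powers of 2, and sum to at most $2\alpha_n$. The earlier phases contain finitely many periods. Hence $M_n=O(a_n)$. ■

**Proof of Proposition 3.3.** A *ladder* of length $N$ for $d$ consists of theories $f_1,\dots,f_N\in S(d)$ and circumstances $z_1,\dots,z_N$ such that
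$$f_i(z_i)\ne d(z_i),\qquad f_i(z_j)=d(z_j)\ \text{ for } j<i.$$
This is a version of the eluder sequences of Russo and Van Roy [16], restricted to simpler theories.

We first show that some $d\in D$ has ladders of every length. Otherwise, since $D$ is uncountable, there is an $N$ for which infinitely many members of $D$ have no ladder of length $N$. Indifference classes are finite, so among these members we can choose a strictly ranked set $F_0$ of size $3\cdot2^N-2$.

Given $F_{i-1}$, let $z_i$ be a circumstance at which its two simplest members differ. Among the remaining members, let $F_i$ consist of those taking a most common value at $z_i$. Let $f_i$ be whichever of the two simplest takes the other value. By induction $|F_i|\ge3\cdot2^{N-i}-2$, so there is some $d\in F_N$. Each $f_i$ is simpler than $d$ and disagrees with it at $z_i$. For $j<i$, both $f_i$ and $d$ lie in $F_j$, so they agree at $z_j$. This is a ladder of length $N$ for $d$, a contradiction.

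Now fix $d$ with ladders of every length. After an arbitrary first period, Fate proceeds in stages. At a stage beginning at date $s\ge1$, put $L=2s+1$ and choose a ladder of length $N=\lceil\varepsilon^{-L}\rceil$. Fate presents $z_1$ for a block of $L$ periods, then $z_2$ for a block of $L$ periods, and so on. If all $L$ outcomes in a block are flipped, the stage *succeeds*: Fate attacks for the next $s$ periods and ends the stage. Otherwise the stage ends after $N$ blocks.

Conditional on the past, a stage succeeds with probability $1-(1-\varepsilon^L)^N\ge1-e^{-1}$. Hence infinitely many stages succeed, almost surely.

Suppose success occurs in block $i$. We have $Z_s(f_i)\le s$. The earlier blocks of the stage leave $Z(f_i)$ unchanged, and block $i$ lowers it by $2s+1$. It therefore stays negative throughout the $s$ attacks. By (2), $d$ is not selected in these periods, and each produces a mistake.

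A successful stage ends at a date $n\le2s+LN$ with $M_n\ge s$. Since $\log(2s+LN)=(2+o(1))\,s\log(1/\varepsilon)$ as $s\to\infty$, the result follows. ■

**Proof of Proposition 3.4.** By Lemma 3, there is $d\in D$ with $\dim S(d)=\infty$. Put $q=\lfloor2/\varepsilon\rfloor+2$, so that $\varepsilon(q-1)>2$ and $q\le3/\varepsilon$.

Period 0 is arbitrary. Stage $k\ge0$ consists of the periods $q^k\le n<q^{k+1}$. In this stage Fate takes a new tree of depth $q^{k+1}$ shattered by $S(d)$. Fate explores it from the root while $n<(q-1)q^k$, and attacks in the remaining $q^k$ periods.

Choose $t'\in S(d)$ whose path passes through the node reached by this exploration. At every attack date $n$ of the stage,
$$e_n(t')\le2q^k,\qquad e_n(d)\ge e_{(q-1)q^k}(d).$$
By the strong law, the last quantity is $(\varepsilon(q-1)+o(1))q^k$ almost surely, and so exceeds $2q^k$ for all large $k$. By (2), every attack in these stages produces a mistake.

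Thus, for large $k$ and $q^{k+1}\le n<q^{k+2}$, we have $M_n\ge q^k>n/q^2\ge n\varepsilon^2/9$. ■

**Proof of Proposition 4.** Clearly (iii) implies (i). Under (ii), the predictors $p_J$ cover $D$. Given the past circumstances, a predictor is a function of the current circumstance, and hence is a theory. Lemma 2(c) therefore gives a rule satisfying (iii).

It remains to derive (ii) from (i). Let $A$ be a rule as in (i). For each finite $Y\subseteq X$, the theories that $A$ selects after histories with all circumstances in $Y$ form a nonempty countable set. Fix an enumeration of each such set, allowing repetitions. Given a sequence $x_0,x_1,\dots$, let $g_{m,k}$ be the $k$th theory enumerated for $Y=\{x_0,\dots,x_{m-1}\}$.

For every $d\in D$, some $g_{m,k}$ agrees with $d$ at all the $x_j$. If not, Fate could use only circumstances from this sequence, always presenting the first $x_j$ at which the current theory of $A$ differs from $d$. In the resulting $\varepsilon$-scenario $A$ would err in every period, contrary to (i).

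Arrange the pairs $(m,k)$ in a fixed sequence. In period $n$, select $g_{m,k}$ for the first pair with $m\le n$ whose theory is unrefuted, or a fixed default theory if there is none. Let $(m^*,k^*)$ be a pair whose theory agrees with $d$ at all the $x_j$. From period $m^*$ on, each mistake on noiseless data permanently eliminates one of the finitely many pairs preceding $(m^*,k^*)$. This proves (ii). ■
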